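# Minimax Generalization Rates for Feature Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When new features are added to a learning system, the learner holds $n_1$ samples that lack them and $n_2$ samples that contain them. The generalization bound for model reuse of Xu, Tang, Zhang and Hou charges the complexity of both feature blocks to the $n_2$ complete samples. Two questions follow. 1) How much of this cost can be moved to the incomplete samples? 2) What is the best guarantee that any strategy can have? We first prove a uniform bound in which the old block is charged to all $n_1+n_2$ samples, up to an interaction term. We then determine the dimension-free minimax excess risk up to constant factors, for a family of convex losses that includes the hinge and logistic losses. The interaction term is governed by the modulus of continuity of the derivative of the loss. For the hinge loss, no strategy with output in the linear class beats both elementary baselines in the worst case. For the logistic loss, a one-pass corrected form of model reuse does. On an explicit example its excess risk is $O(n_2^{-3/4})$, while the usual model reuse objective has excess risk $\Omega(n_2^{-1/2})$ under every tuning.

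## 1 Introduction

Generalization theory usually assumes that every training sample has the same features. This fails when a monitoring system gains a sensor or a clinic adopts a new test. A large archive then describes the old features, and only a small recent sample describes all of them. Feature incremental learning studies how to combine the two [Hou and Zhou, 2018].

Xu *et al.* [2025] analyzed four strategies for linear classifiers in this setting: *feature tailoring* (drop the new features), *data adaption* (drop the old samples), *model reuse* (regularize towards a pre-trained model), and *data reconstruction* (impute the missing block). Zhang and Hou [2026] extended the analysis to clustering. The model reuse bound of Xu *et al.* does not depend explicitly on the number of old samples. Their reconstruction bound contains a discrepancy that need not vanish. Neither comes with a lower bound.

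Three other lines of work are close to ours. In hypothesis transfer, regularizing towards a source model gives fast rates when its total risk is small [Kuzborskij and Orabona, 2017; Aghbalou and Staerman, 2023], a condition that label noise rules out. For missing covariates, minimax parameter estimation is understood in well-specified, well-conditioned models: linear regression with missing blocks [Risebrow and Berrett, 2026], and logistic regression with independently missing coordinates [Ray Choudhury *et al.*, 2026]. The covariance estimation term of Risebrow and Berrett is a parametric analogue of our interaction term. Finally, control variates are used to debias empirical risks [Robins *et al.*, 1994; Angelopoulos *et al.*, 2023; Schmutz *et al.*, 2022; Kluger *et al.*, 2025] and to reduce gradient noise [Johnson and Zhang, 2013; Ao *et al.*, 2026]. In particular, Safaryan *et al.* [2023] showed that a teacher with small excess risk reduces gradient noise for smooth objectives under a curvature condition.

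Our estimators are built from these known control variates. To our knowledge, the rates below and the matching lower bounds are new. The upper bounds need no statistical model, strong convexity or eigenvalue condition. Our contributions are as follows.

- We strengthen the model reuse bound of Xu *et al.* (Theorem 1), and obtain a reconstruction bound with no discrepancy term (Corollary 1).
- We give a one-pass algorithm that adapts to the loss and to the quality of the pre-trained model (Theorem 2). We determine the minimax excess risk without logarithmic gaps (Theorems 3 and 4).
- We prove that the usual model reuse objective is suboptimal by a polynomial factor, so no sharper analysis of it can give our rate (Theorem 5).

## 2 Models

### 2.1 Notations

An instance $\mathbf x=(\mathbf u,\mathbf v)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ has old features with $\|\mathbf u\|\le\Lambda_1$ and new features with $\|\mathbf v\|\le\Lambda_2$. Its label is $y\in\{\pm1\}$. The current sample $S_c$ consists of $n_2$ independent draws of $(\mathbf u,\mathbf v,y)$ from a distribution $P$. The previous sample $S_p$ consists of $n_1$ further independent draws from $P$ with $\mathbf v$ removed. Put $N=n_1+n_2$.

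We consider linear classifiers $\mathbf w=(\mathbf a,\mathbf b)$ in
$$\mathcal W=\mathcal A\times\mathcal B,\qquad \mathcal A=\{\mathbf a:\|\mathbf a-\mathbf c\|\le\varepsilon\},\qquad \mathcal B=\{\mathbf b:\|\mathbf b\|\le r\}.$$
The center $\mathbf c$ is fixed independently of the samples. It may be zero, or a model trained on a reserved half of the archive. The complexities of the two blocks are
$$A=\Lambda_1\varepsilon>0,\qquad B=\Lambda_2r>0.$$

The loss $\ell(t,y)\ge0$ is $L$-Lipschitz in $t$. We write $\ell'$ for a version of its derivative with $|\ell'|\le L$, and take the right derivative when $\ell$ is convex. The risk is $R(\mathbf w)=\mathbb E\,\ell(\mathbf w^\top\mathbf x,y)$ and the excess risk is $\mathcal E(\mathbf w)=R(\mathbf w)-\min_{\mathcal W}R$. The empirical risk on $S_c$ is $\hat R_{n_2}$, and $\hat R_N(\mathbf a,0)$ is computed on both samples. The letter $C$ denotes universal constants.

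### 2.2 Formulations

Given a pre-trained model $\mathbf w_0$, the usual model reuse objective is
$$\min_{\mathbf a,\mathbf b}\ \hat R_{n_2}(\mathbf a,\mathbf b)+\alpha\|\mathbf b\|^2+\beta\|\mathbf a-\mathbf w_0\|^2.\tag{1}$$
Theorem 2 of Xu *et al.* [2025] concerns classifiers with $\|\mathbf w\|\le M_3$ and $\|\mathbf a-\mathbf w_0\|\le\varepsilon$, where $\varepsilon\le M_0=\|\mathbf w_0\|$. These lie in $\mathcal W$ for $\mathbf c=\mathbf w_0$ and $r=\sqrt{M_3^2-(M_0-\varepsilon)^2}$. For a loss with values in $[0,1]$, that theorem reads
$$R(\mathbf w)\le\hat R_{n_2}(\mathbf w)+\frac{2L(A+B)}{\sqrt{n_2}}+\sqrt{\frac{\log(1/\delta)}{2n_2}}.\tag{2}$$
It is stated there with one radius $\Lambda$ for both blocks. Separating the radii is routine, and we compare with this sharper form. We study the following strategies.

**Strategy 1 (Feature Tailoring).** Train $\mathbf w_0\in\mathcal A$ on the old features by averaged projected stochastic gradient descent (SGD). Return $(\mathbf w_0,0)$.

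**Strategy 2 (Frozen Reuse).** Keep $\mathbf a=\mathbf w_0$ and train $\mathbf b\in\mathcal B$ by averaged projected SGD.

**Strategy 3 (Corrected Reuse).** Estimate the risk by
$$\tilde R(\mathbf a,\mathbf b)=\hat R_{n_2}(\mathbf a,\mathbf b)+\hat R_N(\mathbf a,0)-\hat R_{n_2}(\mathbf a,0).\tag{3}$$
For training, apply the correction to gradients at an anchor $\mathbf w_0\in\mathcal A$, as in Johnson and Zhang [2013]. Let $\hat{\mathbf g}$ be the average of $\ell'(\mathbf w_0^\top\mathbf u,y)\mathbf u$ over $m$ samples, which need no new features. Start from $\mathbf a_1\in\arg\min_{\mathbf a\in\mathcal A}\hat{\mathbf g}^\top\mathbf a$ and $\mathbf b_1=0$. On complete samples $t=1,\dots,n$, with $\mathbf w_t=(\mathbf a_t,\mathbf b_t)$, set
$$\Delta_t=\ell'(\mathbf w_t^\top\mathbf x_t,y_t)-\ell'(\mathbf w_0^\top\mathbf u_t,y_t),\qquad Q_t=\sum_{i\le t}\|\Delta_i\mathbf u_i\|^2,$$
$$\mathbf a_{t+1}=\Pi_{\mathcal A}\Big(\mathbf a_t-\frac{\varepsilon}{\sqrt{Q_t}}(\Delta_t\mathbf u_t+\hat{\mathbf g})\Big),\qquad \mathbf b_{t+1}=\Pi_{\mathcal B}\Big(\mathbf b_t-\frac{r\,\ell'(\mathbf w_t^\top\mathbf x_t,y_t)}{L\Lambda_2\sqrt n}\mathbf v_t\Big).$$
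Here $\Pi$ is Euclidean projection, and $\mathbf a_{t+1}=\mathbf a_t$ if $Q_t=0$. Return $\bar{\mathbf w}=\frac1n\sum_{t=1}^n\mathbf w_t$. Only the two vectors $\mathbf w_0$ and $\hat{\mathbf g}$ have to be kept from the previous stage.

**Strategy 4 (Corrected Reconstruction).** Given a reconstruction map $\Phi$, treat $(\mathbf u,\Phi(\mathbf u))$ as the old features and $\mathbf v-\Phi(\mathbf u)$ as the new ones. Then apply the strategies above.

## 3 Generalization Ability Analysis

We begin with two definitions. The proofs of the theorems are in the appendix.

**Definition 1 (Modulus).** A *modulus* of $\ell$ is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,2L]$, positive on $(0,\infty)$, such that $|\ell'(p,y)-\ell'(q,y)|\le\omega(|p-q|)$ for all $p,q,y$. For a convex margin loss $\ell(t,y)=\phi(yt)$, the modulus is *tight* if there are $T_0\ge0$ and $\kappa_0>0$ with the following property. For every $s\in(0,1]$, some $|t_0|\le T_0$ satisfies
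$$\phi'(t_0+s)-\phi'(t_0-s)\ge\kappa_0\,\omega(s).$$

Every Lipschitz loss has the modulus $\omega\equiv2L$. The hinge loss has the tight modulus $\omega\equiv1$, with $T_0=1$. The logistic loss has the tight modulus $\omega(s)=\min\{s/4,1\}$, with $T_0=0$. More generally, a tight modulus exists whenever $\phi'$ is nonconstant and is Lipschitz outside a bounded interval (Appendix A).

**Definition 2 (Feature Gain).** The gain of the new features is $\Gamma(P)=\min_{\mathbf a\in\mathcal A}R(\mathbf a,0)-\min_{\mathcal W}R$. For $\Gamma\in(0,\infty]$, let
$$s_*=\max\{s\in[0,B]:s\,\omega(s)\le\Gamma\}.$$

We first give a uniform bound. Like (2), it does not require convexity.

**Theorem 1.** *Suppose the loss lies in $[0,K]$ on the predictions of $\mathcal W$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$R(\mathbf w)\le\tilde R(\mathbf w)+\frac{2LA}{\sqrt N}+\frac{4\big(LB+\omega(B)A\big)}{\sqrt{n_2}}+\Big(\frac K{\sqrt N}+\frac{2\min\{K,LB\}}{\sqrt{n_2}}\Big)\sqrt{\frac{\log(2/\delta)}2}.$$

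Since $\omega\le2L$, this deviation is never of larger order than the one in (2). For a smooth loss, the coefficient of $A/\sqrt{n_2}$ falls from $L$ to $O(B)$. This is a gain in order when the new block is small, as when a few features are added to many. If the new block is large but predictable from the old one, reconstruction gives the same benefit.

**Corollary 1.** *Let $\Phi$ be fixed independently of the samples, with $\|(\mathbf u,\Phi(\mathbf u))\|\le\Lambda$ and $\|\mathbf v-\Phi(\mathbf u)\|\le\rho$. Under Strategy 4, with $K$ bounding the loss on the transformed class, Theorem 1 holds for every $\mathbf w\in\mathcal W$ with complexity terms at most*
$$\frac{2L\Lambda(\varepsilon+r)}{\sqrt{n_1+n_2}}+\frac{4L\rho r+4\,\omega(\rho r)\Lambda(\varepsilon+r)}{\sqrt{n_2}}.$$

Indeed, $\mathbf w^\top\mathbf x=\mathbf w^\top(\mathbf u,\Phi(\mathbf u))+\mathbf b^\top(\mathbf v-\Phi(\mathbf u))$ and $\|\mathbf w-(\mathbf c,0)\|\le\varepsilon+r$. So Theorem 1 applies with $A=\Lambda(\varepsilon+r)$ and $B=\rho r$. The whole complexity $\Lambda(\varepsilon+r)$ of Xu *et al.* is now charged to $n_1+n_2$ samples. For a smooth loss the remainder is proportional to $\rho$, and it vanishes as $n_2\to\infty$ even when the reconstruction is poor.

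We next turn to the excess risk of the trained classifier.

**Theorem 2.** *Let $\ell$ be convex and fix $\mathbf w_0\in\mathcal A$. Let $s>0$ and $\tau\ge0$ be any numbers for which some $\mathbf b'\in\mathcal B$ satisfies*
$$\Lambda_2\|\mathbf b'\|\le s\qquad\text{and}\qquad\mathcal E(\mathbf w_0,\mathbf b')\le s\,\omega(s)+\tau.\tag{4}$$
*Run Strategy 3 on $m+n$ independent samples. Let $\delta\in(0,1)$ and $\iota=\log(4/\delta)\le n$. With probability at least $1-\delta$,*
$$\mathcal E(\bar{\mathbf w})\le\tau+C\left[LA\sqrt{\frac\iota m}+\big(LB+\omega(s)A\big)\sqrt{\frac\iota n}+\frac{\omega(s)}s\,\frac{A^2\iota}n\right].\tag{5}$$
*The same bound with $\iota=1$ holds for $\mathbb E\,\mathcal E(\bar{\mathbf w})$.*

The algorithm does not use $\omega$, $s$ or $\tau$. To interpret (5), suppose $\ell'$ is $H$-Lipschitz and let $\mathcal E_0=\mathcal E(\mathbf w_0,0)$. Choose $\mathbf b'=0$, $\tau=0$ and $s\omega(s)=\mathcal E_0$. The cost of the old block in complete samples is then $O\big(A\sqrt{H\mathcal E_0/n}+HA^2/n\big)$. Thus a pre-trained model helps as soon as its *excess* risk is small, even if its total risk is of constant order.

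Our main result identifies the best possible rate. Define
$$\mathfrak M=\inf_{\hat{\mathbf w}}\ \sup_{P:\,\Gamma(P)\le\Gamma}\mathbb E\,\mathcal E(\hat{\mathbf w}).$$
The infimum is over all possibly randomized learners that see $S_p$ and $S_c$ and return an element of $\mathcal W$. The choice $\Gamma=\infty$ imposes only the bounds on the feature norms. Put
$$\Psi=\frac{LA}{\sqrt{n_1+n_2}}+\min\Big\{\Gamma,\frac{LB}{\sqrt{n_2}}\Big\}+\omega(s_*)\min\Big\{s_*,\frac A{\sqrt{n_2}}\Big\}.\tag{6}$$

**Theorem 3.** *Let $\ell$ be convex, $n_1\ge0$ and $n_2\ge3$.*

*(a) In every dimension, $\mathfrak M\le C\Psi$. The bound is attained by one of Strategies 1–3, chosen from the parameters in (6).*

*(b) Let $\ell(t,y)=\phi(yt)$ with $\phi'(0)<0$, let $\omega$ be tight, and suppose $\Lambda_1(\|\mathbf c\|+\varepsilon)\ge4T_0$. For all sufficiently large $d_1$ and $d_2$,*
$$\mathfrak M\ge\kappa\min\{1,\Psi\},$$
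*where $\kappa>0$ depends only on $\phi$, $L$, $\omega$ and the tightness constants.*

The condition involving $T_0$ says that the class can reach the scores at which the loss bends. It is vacuous for the logistic loss. For that loss, the restriction to outputs in $\mathcal W$ can also be removed.

**Theorem 4.** *Let $\ell$ be the logistic loss, with $L=1$ and $\omega(s)=\min\{s/4,1\}$, and let $A,B\ge n_2^{-1/2}$. The lower bound of Theorem 3(b) holds, with a universal constant, for learners that return any measurable predictor. It holds even if $P$ is restricted to logistic models with parameter in $\mathcal W$.*

The first two terms of (6) are the costs of learning each block separately. The third is the cost of readjusting the old coefficients once the new features are used. It does not decrease with $n_1$, and its lower bound needs only one new feature. Table 1 summarizes the rates.

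| Bound | Loss | Order |
|---|---|---|
| Bound (2) | Lipschitz | $(A+B)/\sqrt{n_2}$ |
| Minimax rate | Hinge | $A/\sqrt N+B/\sqrt{n_2}+\min\{B,\ A/\sqrt{n_2}\}$ |
| Minimax rate | $\omega(s)\asymp s^\nu$ | $A/\sqrt N+B/\sqrt{n_2}+\min\{B^{1+\nu},\ AB^\nu/\sqrt{n_2}\}$ |
| Minimax rate | Logistic | $A/\sqrt N+B/\sqrt{n_2}+\min\{B^2,\ AB/\sqrt{n_2}\}$ |

Table 1: Rates for $L=1$, $B\le1$ and $\Gamma=\infty$, under the conditions of Theorem 3 and with $\Psi\le1$.

For the hinge loss, $\Psi$ has the order of the smaller of $A/\sqrt N+\min\{\Gamma,B\}$ and $(A+B)/\sqrt{n_2}$. These are the rates of feature tailoring and data adaption, so the better baseline is already minimax optimal. Theorem 3 also shows where the order of (2) cannot be improved. If $B\ge A$ and $\Gamma\ge LB/\sqrt{n_2}$, then $\Psi\asymp L(A+B)/\sqrt{n_2}$, and further structure such as that of Corollary 1 is necessary.

## 4 Comparison on an Explicit Example

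We now show that objective (1) itself cannot attain (6). Take the logistic loss, $n_2=k^2$ and $s=k^{-1/2}=n_2^{-1/4}$. Write $\pi(t)=1/(1+e^{-t})$. Let $d_1=k$, $d_2=1$ and $y=1$, and let $\mathbf x$ be an equal mixture of two components:

- $\mathbf x=\xi(\mathbf e_J,-s)$, where $J$ is uniform on $\{1,\dots,k\}$ and $\xi$ is an independent uniform sign;
- $\mathbf x=(0,\xi's)$, where the sign $\xi'$ equals $1$ with probability $\pi(s)$.

The constant label is only a convenience, since multiplying $(\mathbf x,y)$ by a random sign balances the labels and changes no loss. Take $\mathbf c=0$, $\varepsilon=r=\Lambda_1=1$ and $\Lambda_2=s$.

**Theorem 5.** *For this distribution, $\mathbf w_0=0$ is the exact minimizer of $R(\cdot,0)$. Let $\hat{\mathbf w}_{\alpha,\beta}$ solve (1) with this $\mathbf w_0$. For all sufficiently large $k$,*
$$\mathbb E\inf_{\alpha,\beta>0}\mathcal E(\hat{\mathbf w}_{\alpha,\beta})\ge\frac1{400\sqrt{n_2}}.$$
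*Strategy 3 with the same $\mathbf w_0$, $n=n_2$ and $m=n_1\ge n_2^{3/2}$ satisfies $\mathbb E\,\mathcal E(\bar{\mathbf w})\le Cn_2^{-3/4}$.*

Objective (1) therefore loses a factor of order $n_2^{1/4}$, even with a perfect pre-trained model and with parameters tuned on the true risk.

## 5 Conclusion

We strengthened the generalization bound for model reuse and determined the minimax excess risk of feature incremental learning with norm-bounded linear classifiers. The old samples pay for the old features up to an interaction term, whose size is set by the smoothness of the loss. The results assume that both stages share the distribution of $(\mathbf u,y)$, and the lower bounds concern high dimension. Sharp rates in fixed dimension, and rates for unrestricted predictors under nonsmooth losses, are not settled here.

## References

[Aghbalou and Staerman, 2023] A. Aghbalou and G. Staerman. Hypothesis transfer learning with surrogate classification losses: Generalization bounds through algorithmic stability. *ICML*, 2023.

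[Angelopoulos *et al.*, 2023] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

[Ao *et al.*, 2026] R. Ao, H. Chen, H. Liu, D. Simchi-Levi, and W. W. Sun. PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470, 2026.

[Devolder *et al.*, 2014] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146:37–75, 2014.

[Duchi *et al.*, 2011] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

[Hou and Zhou, 2018] C. Hou and Z.-H. Zhou. One-pass learning with incremental and decremental features. *IEEE TPAMI*, 40(11):2776–2792, 2018.

[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

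[Kluger *et al.*, 2025] D. M. Kluger, K. Lu, T. Zrnic, S. Wang, and S. Bates. Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577, 2025.

[Kuzborskij and Orabona, 2017] I. Kuzborskij and F. Orabona. Fast rates by transferring from auxiliary hypotheses. *Mach. Learn.*, 106:171–195, 2017.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[Mohri *et al.*, 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[Ray Choudhury *et al.*, 2026] J. Ray Choudhury, K. A. Verchand, R. J. Samworth, and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

[Risebrow and Berrett, 2026] B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

[Robins *et al.*, 1994] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89:846–866, 1994.

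[Safaryan *et al.*, 2023] M. Safaryan, A. Peste, and D. Alistarh. Knowledge distillation performs partial variance reduction. arXiv:2305.17581, 2023.

[Schmutz *et al.*, 2022] H. Schmutz, O. Humbert, and P.-A. Mattei. Don't fear the unlabelled: Safe semi-supervised learning via simple debiasing. arXiv:2203.07512, 2022.

[Srebro *et al.*, 2010] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Xu *et al.*, 2025] C. Xu, X. Tang, L. Zhang, and C. Hou. On the generalization of feature incremental learning. *IJCAI*, pages 6705–6713, 2025.

[Zhang and Hou, 2026] J. Zhang and C. Hou. Feature incremental clustering with generalization bounds. arXiv:2603.21590, 2026.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

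## Appendix

### A Preliminaries

We often omit the argument $y$ of the loss. We use three standard facts, in which $\sigma_i$ and $\sigma_{ik}$ are independent uniform signs.

**(F1)** [Mohri *et al.*, 2018] Let a function class take values in an interval of length $K$ and have Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, every mean exceeds its empirical mean by at most $2\mathfrak R_n+K\sqrt{\log(1/\delta)/(2n)}$. Composition with $L$-Lipschitz maps multiplies $\mathfrak R_n$ by at most $L$. Linear functions from a ball of radius $D$, on inputs of norm at most $\Lambda$, have $\mathfrak R_n\le D\Lambda/\sqrt n$.

**(F2)** [Maurer, 2016] If $f_i(\mathbf w)-f_i(\mathbf w')\le\|\varphi_i(\mathbf w)-\varphi_i(\mathbf w')\|$ for vector-valued maps $\varphi_i$ and all $\mathbf w,\mathbf w'$, then
$$\mathbb E\sup_{\mathbf w}\sum_i\sigma_if_i(\mathbf w)\le\sqrt2\,\mathbb E\sup_{\mathbf w}\sum_{i,k}\sigma_{ik}\varphi_i(\mathbf w)_k.$$

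**(F3)** [Zinkevich, 2003] Run projected gradient descent from the center of a ball of radius $D$, with gradients of norm at most $G$ and step $D/(G\sqrt n)$. Its linearized regret over $n$ rounds is at most $DG\sqrt n$. Hence averaged SGD has expected excess risk at most $DG/\sqrt n$ for convex losses.

Put $H_s=\omega(s)/s$. Concavity and monotonicity of $\omega$ give
$$\omega(t)\le\max\{\omega(s),H_st\}\qquad(t\ge0).\tag{7}$$

**Existence of tight moduli.** Let $\omega_0$ be the modulus of continuity of $\phi'$. Subadditivity gives $\omega_0(t)\le(1+t/s)\omega_0(s)$. So its least concave majorant $\omega$, extended continuously to $0$, satisfies $\omega(s)\le2\omega_0(s)$ for $s>0$.

Choose a bounded interval $I$ on which $\phi'$ is nonconstant and outside which it is Lipschitz. For $s\le1$, pigeonholing gives an interval of length $s$ meeting $I$ on which $\phi'$ increases by $\Omega(s)$. On intervals of length $s$ missing $I$, it increases by $O(s)$. Thus intervals meeting $I$ attain a fixed fraction of $\omega_0(s)$, and $\omega$ is tight.

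### B Proof of Theorem 1

Let $F(p,h)=\ell(p+h)-\ell(p)$. Then $R(\mathbf w)-\tilde R(\mathbf w)$ is the sum of two deviations: that of $\ell(\mathbf a^\top\mathbf u)$ over $N$ samples, and that of $F(\mathbf a^\top\mathbf u,\mathbf b^\top\mathbf v)$ over $n_2$ samples. The first class has complexity at most $LA/\sqrt N$.

On the second class, $|F|\le\min\{K,LB\}$. The function $F$ is $L$-Lipschitz in $h$, and for $|h|\le B$,
$$|F(p,h)-F(q,h)|=\Big|\int_q^p\big(\ell'(t+h)-\ell'(t)\big)\,dt\Big|\le\omega(B)|p-q|.$$
So (F2) applies with $\varphi_i(\mathbf w)=\sqrt2\,\big(\omega(B)\mathbf a^\top\mathbf u_i,\ L\mathbf b^\top\mathbf v_i\big)$. It bounds the complexity of the second class by $2(\omega(B)A+LB)/\sqrt{n_2}$. Apply (F1) to each class with confidence $\delta/2$ and take a union bound. ∎

### C Proof of Theorem 2

The first lemma treats a general convex loss as a smooth one with slack, in the spirit of Devolder *et al.* [2014]. It leads to a self-bounding argument of the type used by Srebro *et al.* [2010].

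**Lemma 1.** *For convex $\ell$, $s>0$ and $\mathbf w,\mathbf w'\in\mathcal W$,*
$$\mathbb E\big(\ell'(\mathbf w^\top\mathbf x)-\ell'(\mathbf w'^\top\mathbf x)\big)^2\le16\,\omega(s)^2+8H_s\big(\mathcal E(\mathbf w)+\mathcal E(\mathbf w')\big).$$

*Proof.* For $p<q$, let $D=\ell'(q)-\ell'(p)$ and
$$I(p,q)=\ell(p)+\ell(q)-2\ell\Big(\frac{p+q}2\Big)=\int_0^{(q-p)/2}\big(\ell'(q-t)-\ell'(p+t)\big)\,dt.$$
The integrand is nonnegative and at least $D-2\omega(t)$. Suppose $D>4\omega(s)$. Then (7) gives $q-p\ge D/H_s$, and it gives $\omega(t)\le D/4$ for $t\le D/(4H_s)$. Hence $I(p,q)\ge D^2/(8H_s)$.

In all cases, therefore, $D^2\le16\omega(s)^2+8H_sI(p,q)$. Apply this to the two scores. Since $(\mathbf w+\mathbf w')/2\in\mathcal W$, the expectation of $I$ is at most $\mathcal E(\mathbf w)+\mathcal E(\mathbf w')$. ∎

The second lemma is a form of the composite adaptive regret bound of Duchi *et al.* [2011].

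**Lemma 2.** *For every $\mathbf a\in\mathcal A$, we have $\sum_t(\Delta_t\mathbf u_t+\hat{\mathbf g})^\top(\mathbf a_t-\mathbf a)\le3\varepsilon\sqrt{Q_n}$.*

*Proof.* A round with $Q_t=0$ contributes $\hat{\mathbf g}^\top(\mathbf a_1-\mathbf a)\le0$ and does not move the iterate. So we may assume $Q_1>0$. Put $\eta_t=\varepsilon/\sqrt{Q_t}$ and $\mathbf h_t=\Delta_t\mathbf u_t$. The projection inequality gives
$$(\mathbf h_t+\hat{\mathbf g})^\top(\mathbf a_{t+1}-\mathbf a)\le\frac{\|\mathbf a_t-\mathbf a\|^2-\|\mathbf a_{t+1}-\mathbf a\|^2-\|\mathbf a_t-\mathbf a_{t+1}\|^2}{2\eta_t}.$$
Moreover,
$$\mathbf h_t^\top(\mathbf a_t-\mathbf a_{t+1})\le\frac{\eta_t\|\mathbf h_t\|^2}2+\frac{\|\mathbf a_t-\mathbf a_{t+1}\|^2}{2\eta_t},\qquad\sum_t\hat{\mathbf g}^\top(\mathbf a_t-\mathbf a_{t+1})=\hat{\mathbf g}^\top(\mathbf a_1-\mathbf a_{n+1})\le0.$$
The steps $\eta_t$ are nonincreasing. Summing therefore bounds the regret by $(2\varepsilon)^2/(2\eta_n)+\frac12\sum_t\eta_t\|\mathbf h_t\|^2\le2\varepsilon\sqrt{Q_n}+\varepsilon\sqrt{Q_n}$. ∎

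We now prove the theorem. Abbreviate $\omega=\omega(s)$ and $H=H_s$. Let $(\mathbf a^*,\mathbf b^*)$ minimize $R$ over $\mathcal W$. Let $\mathbb E_t$ condition on $\hat{\mathbf g}$ and the rounds before $t$. Put
$$U=\sum_{t=1}^n\mathcal E(\mathbf w_t),\qquad V=A^2\sum_{t=1}^n\mathbb E_t\Delta_t^2.$$

**Step 1: size of the increments.** The derivatives of the loss at the scores of $(\mathbf w_0,\mathbf b')$ and $(\mathbf w_0,0)$ differ by at most $\omega$. Lemma 1, condition (4) and the identity $Hs\omega=\omega^2$ give $\mathbb E_t\Delta_t^2\le50\omega^2+16H(\mathcal E(\mathbf w_t)+\tau)$. Hence
$$V\le50nA^2\omega^2+16HA^2(U+n\tau).\tag{8}$$
We also have $A|\Delta_t|\le Z:=A\omega+3HA^2+2LB$. If $B\le A$, this follows from (7), since the two scores in $\Delta_t$ differ by at most $3A$. If $B>A$, it follows from $|\Delta_t|\le2L$.

**Step 2: concentration.** Let
$$\mathbf g=\mathbb E\,\ell'(\mathbf w_0^\top\mathbf u)\mathbf u,\qquad X_t=\Delta_t\mathbf u_t^\top(\mathbf a_t-\mathbf a^*),\qquad Y_t=\ell'(\mathbf w_t^\top\mathbf x_t)\mathbf v_t^\top(\mathbf b_t-\mathbf b^*).$$
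Then $|X_t|\le2A|\Delta_t|\le2Z$ and $|Y_t|\le2LB$. Define $\lambda$ by
$$1/\lambda=2Z+256HA^2+10A\omega\sqrt{n/\iota}.$$
Each of the following holds with probability at least $1-\delta/4$.

1. $\|\hat{\mathbf g}-\mathbf g\|\le3L\Lambda_1\sqrt{\iota/m}$.
2. $A^2\sum_t\Delta_t^2\le2V+Z^2\iota$.
3. $\sum_t(\mathbb E_tX_t-X_t)\le4\lambda V+\iota/\lambda$.
4. $\sum_t(\mathbb E_tY_t-Y_t)\le3LB\sqrt{n\iota}$.

Item 1 follows from $\mathbb E\|\hat{\mathbf g}-\mathbf g\|\le L\Lambda_1/\sqrt m$ and McDiarmid's inequality. Item 4 is the Azuma–Hoeffding inequality. For items 2 and 3, use $e^z\le1+2z$ on $[0,1]$ and $e^z\le1+z+z^2$ on $[-1,1]$ to get
$$\mathbb E_te^{A^2\Delta_t^2/Z^2}\le e^{2A^2\mathbb E_t\Delta_t^2/Z^2},\qquad\mathbb E_te^{-\lambda X_t}\le e^{-\lambda\mathbb E_tX_t+4\lambda^2A^2\mathbb E_t\Delta_t^2}.$$
Then apply Markov's inequality to the resulting supermartingales.

**Step 3: solving for $U$.** By convexity, $\mathcal E(\mathbf w_t)\le\mathbb E_tX_t+\mathbf g^\top(\mathbf a_t-\mathbf a^*)+\mathbb E_tY_t$. Sum over $t$, and use Lemma 2, the bound $\sum_tY_t\le LB\sqrt n$ from (F3), and items 1–4. This gives
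$$U\le3\sqrt{2V+Z^2\iota}+4\lambda V+\iota/\lambda+4LB\sqrt{n\iota}+6nLA\sqrt{\iota/m}.$$
We have $3\sqrt{2V}\le4\lambda V+9/(8\lambda)$ and $3Z\sqrt\iota\le3\iota/(2\lambda)$. So the first three terms total at most $8\lambda V+4\iota/\lambda$. By (8) and the choice of $\lambda$,
$$8\lambda V\le40A\omega\sqrt{n\iota}+(U+n\tau)/2.$$
Rearranging,
$$\mathcal E(\bar{\mathbf w})\le\frac Un\le\tau+(160A\omega+8LB)\sqrt{\frac\iota n}+12LA\sqrt{\frac\iota m}+(16Z+2048HA^2)\frac\iota n.$$
For $\iota\le n$ this implies (5). The last display holds for every $\delta\in(0,1)$, so integrating the tail gives the bound in expectation. ∎

### D Proof of Theorem 3(a)

**Lemma 3.** *Let $\Gamma(P)\le\Gamma$, $\mathbf w_0\in\mathcal A$ and $\tau_0=R(\mathbf w_0,0)-\min_{\mathcal A}R(\cdot,0)$. Then (4) holds with $s=s_*$ and $\tau=2\tau_0$.*

*Proof.* If $s_*<B$, then $s_*\omega(s_*)=\Gamma$ and $\mathbf b'=0$ works. Suppose $s_*=B$. For real $p,q,h$, the modulus and convexity give, respectively,
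$$\ell(p+h)+\ell(p-h)\le2\ell(p)+|h|\,\omega(|h|),\qquad\ell(q+h)+\ell(p-h)\ge2\ell\Big(\frac{p+q}2\Big).$$
Subtract the second inequality from the first. Set $p=\mathbf w_0^\top\mathbf u$, $q=\mathbf a^{*\top}\mathbf u$ and $h=\mathbf b^{*\top}\mathbf v$, and take expectations:
$$\mathcal E(\mathbf w_0,\mathbf b^*)\le2R(\mathbf w_0,0)-2R\Big(\frac{\mathbf w_0+\mathbf a^*}2,0\Big)+B\omega(B)\le2\tau_0+B\omega(B).$$
So $\mathbf b'=\mathbf b^*$ works. ∎

Split each of $S_p$ and $S_c$ into thirds. This yields three disjoint sets: two of size $m=\lfloor n_1/3\rfloor+\lfloor n_2/3\rfloor\ge N/7$, and one of $n=\lfloor n_2/3\rfloor\ge n_2/5$ complete samples. Train $\mathbf w_0$ on the first set. By (F3), $\mathbb E\tau_0\le LA/\sqrt m$. There are three cases.

- If $\Gamma\le LB/\sqrt{n_2}$, use Strategy 1. Its expected excess risk is at most $\Gamma+\mathbb E\tau_0$.
- Otherwise, if $s_*\le A/\sqrt{n_2}$, use Strategy 2 on the third set. By Lemma 3 and (F3), its expected excess risk is at most $s_*\omega(s_*)+2\mathbb E\tau_0+LB/\sqrt n$.
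- Otherwise, use Strategy 3 on the second and third sets. Apply Lemma 3 and Theorem 2 conditionally on $\mathbf w_0$. Since $A/\sqrt{n_2}<s_*$, we have $H_{s_*}A^2/n\le5\omega(s_*)A/\sqrt{n_2}$.

In each case the expected excess risk is at most $C\Psi$. ∎

### E Proof of Theorem 3(b)

It suffices to bound $\mathfrak M$ below by a constant times each term of (6), truncated at $1$. In this section, constants may depend on the loss and its modulus. We take $y=1$, a uniform hidden vector $\sigma\in\{\pm1\}^d$, and an index $J$ drawn uniformly from $\{1,\dots,d\}$ for each sample.

We use the classical unseen-coordinate argument. Suppose the data depend on $\sigma$ only through at most $k$ sampled coordinates. The other coordinates then have conditional mean zero. So any vector $\hat{\mathbf t}$ computed from the data, with $\|\hat{\mathbf t}\|\le T$, satisfies
$$\mathbb E\sum_j\sigma_j\hat t_j\le T\sqrt k.\tag{9}$$

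Let $\mu=-\phi'(0)>0$. By right continuity, we can fix $t_1\in(0,1]$ with $\phi'\le-3\mu/4$ on $(-\infty,t_1]$.

**The first two terms.** For the first term, take orthonormal vectors $\mathbf e_j\perp\mathbf c$, and set $\mathbf x=(\Lambda_1\sigma_J\mathbf e_J,0)$, $t_j=\Lambda_1\mathbf a^\top\mathbf e_j$ and $(T,k,\theta_0)=(A,N,t_1)$. For the second term, set $\mathbf x=(0,\Lambda_2\sigma_J\mathbf e_J)$, $t_j=\Lambda_2\mathbf b^\top\mathbf e_j$ and $(T,k,\theta_0)=(B,n_2,\min\{t_1,\Gamma/\mu\})$.

In both cases, let $d=\lceil\max\{4k,T^2/\theta_0^2\}\rceil$ and $\theta=T/\sqrt d\le\theta_0$. The vector $\mathbf t$ ranges over the ball of radius $T$, and
$$R(\mathbf w)=\frac1d\sum_j\phi(\sigma_jt_j)\ge\phi(0)-\frac\mu d\sum_j\sigma_jt_j.$$
The gain is zero in the first case and at most $\mu\theta\le\Gamma$ in the second.

By (9), every learner has expected risk at least $\phi(0)-\mu\theta/2$. The choice $\mathbf t=\theta\sigma$ has risk at most $\phi(0)-3\mu\theta/4$. Hence $\mathfrak M\ge\mu\theta/4$, and $\theta\asymp\min\{T/\sqrt k,\theta_0\}$.

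**The interaction term.** Here $\sigma$ is hidden in the dependence between the old features and one new feature. Put
$$s=\tfrac12\min\{s_*,1\},\qquad d=\lceil\max\{16n_2,A^2/s^2\}\rceil,\qquad\theta=\frac A{4\sqrt d}\le\frac s4.$$
Take $t_0$ from Definition 1 for this $s$, and let
$$\mu_0=\frac{\phi'(t_0+s)+\phi'(t_0-s)}2,\qquad\mu_1=\frac{\phi'(t_0+s)-\phi'(t_0-s)}2.$$
Then $|\mu_0|,\mu_1\le L$ and $\kappa_0\omega(s)/2\le\mu_1\le\omega(s)$.

Choose orthonormal $\mathbf e_0,\dots,\mathbf e_d$ with $\mathbf c=\|\mathbf c\|\mathbf e_0$. Let $\bar{\mathbf a}=\mathbf c+\frac\varepsilon2\mathbf e_0$ and $\mathbf u_0=t_0\mathbf e_0/\|\bar{\mathbf a}\|$. The condition on $T_0$ gives $\|\mathbf u_0\|\le\Lambda_1/2$. Define the comparator
$$\mathbf w_\sigma=\Big(\bar{\mathbf a}+\frac\varepsilon{2\sqrt d}\sum_{j=1}^d\sigma_j\mathbf e_j,\ r\Big)\in\mathcal W,$$
and set
$$\mathbf z=\Big(\mu_0\mathbf u_0,\ \frac{\mu_1(s+\theta)}r\Big),\qquad\nu=\frac{t_1}{L(T_0+1)},\qquad q=-\nu\,\phi'(\nu\,\mathbf w_\sigma^\top\mathbf z),\qquad p=\frac q{1+q}.$$
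The score $\nu\mathbf w_\sigma^\top\mathbf z=\nu(\mu_0t_0+\mu_1(s+\theta))$ does not depend on $\sigma$ and is at most $t_1$. So $q$ does not depend on $\sigma$, and $3\nu\mu/4\le q\le1$. In particular $p\ge3\nu\mu/8$.

With $\xi$ an independent uniform sign, draw
$$\mathbf x=\begin{cases}\Big(\mathbf u_0+\dfrac{\Lambda_1}2\xi\mathbf e_J,\ -\xi\sigma_J\dfrac{s+\theta}r\Big)&\text{with probability }p,\\[2mm]\nu\mathbf z&\text{with probability }1-p.\end{cases}$$
The feature bounds hold because $s+\theta\le B$ and $\nu L\le1$. The old features do not involve $\sigma$, so (9) applies with $k=n_2$ for every $n_1$.

*Subgradient at the comparator.* On the first component, $\mathbf w_\sigma^\top\mathbf x=t_0-\xi\sigma_Js$, so $\phi'(\mathbf w_\sigma^\top\mathbf x)=\mu_0-\xi\sigma_J\mu_1$. Therefore
$$\mathbf G:=\mathbb E\,\phi'(\mathbf w_\sigma^\top\mathbf x)\mathbf x=p\mathbf z-\frac{p\mu_1\Lambda_1}{2d}\sum_{j=1}^d\sigma_j(\mathbf e_j,0)-(1-p)q\mathbf z.$$
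The two multiples of $\mathbf z$ cancel. For $\mathbf w\in\mathcal W$, let $t_j=\frac{\Lambda_1}2\mathbf a^\top\mathbf e_j$ for $1\le j\le d$, so that $\|\mathbf t\|\le A/2$. Convexity gives
$$R(\mathbf w)-R(\mathbf w_\sigma)\ge\mathbf G^\top(\mathbf w-\mathbf w_\sigma)=p\mu_1\Big(\theta-\frac1d\sum_{j=1}^d\sigma_jt_j\Big).\tag{10}$$

*The gain constraint.* By (10) and Cauchy–Schwarz, $\min_{\mathcal W}R\ge R(\mathbf w_\sigma)-\theta\omega(s)$. The scores of $(\bar{\mathbf a},0)$ and $\mathbf w_\sigma$ differ by at most $s+\theta$. The inequality $\phi(t+h)\le\phi(t)+\phi'(t)h+|h|\omega(|h|)$ then yields
$$R(\bar{\mathbf a},0)\le R(\mathbf w_\sigma)+\theta\omega(s)+(s+\theta)\omega(2s).$$
Hence $\Gamma(P)\le(s+3\theta)\omega(2s)\le2s\,\omega(2s)\le\Gamma$.

*The learner's error.* By (9), $\mathbb E\frac1d\sum_j\sigma_j\hat t_j\le A\sqrt{n_2}/(2d)\le\theta/2$. So (10) gives
$$\mathfrak M\ge p\mu_1\theta/2\gtrsim\omega(s)\min\{s,A/\sqrt{n_2}\}.$$
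If $s_*\le1$, concavity shows that the right side is at least a quarter of the third term of (6). If $s_*>1$, it is at least a constant times $\min\{1,A/\sqrt{n_2}\}$, while that term is at most $2LA/\sqrt{n_2}$. ∎

### F Proof of Theorem 4

We use Assouad's method [Tsybakov, 2009]. Let $s,\theta\in[0,1]$ and $\gamma\in[0,1/3]$, and let $\sigma$ and $J$ be as in Appendix E. Given $J=j$, draw $(\zeta,y)\in\{\pm1\}^2$ from $P_{\sigma_j}$, where
$$P_\pm(\zeta,y)=\frac{1\mp\gamma\zeta}2\,\pi\big(y(s\zeta\pm\theta)\big).$$
In each family below, $\mathbf x$ is a fixed function of $(J,\zeta)$, and some element of $\mathcal W$ has score $s\zeta+\sigma_J\theta$. This element is Bayes optimal. The classifier $(\mathbf c,0)$ has score zero, so $\Gamma(P)\le(s+\theta)^2/8$ because $\phi''\le1/4$.

**Claim.** *If only $k$ samples have a law depending on $\sigma$, and $36k(\gamma+\theta)^2\le d$, then every learner has expected excess risk $\Omega(\theta^2)$.*

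We have $|\log(P_+/P_-)|\le3(\gamma+\theta)$. Hence
$$\mathrm{KL}(P_+\|P_-)\le\sum(P_++P_-)\log^2(P_+/P_-)\le18(\gamma+\theta)^2.$$
Flipping one $\sigma_j$ thus changes the law of the data by at most $1/2$ in KL divergence, and so by at most $1/2$ in total variation. Any estimate of $\sigma_j$ errs with probability at least $1/4$.

Let $\mathbf x_j$ be the instance with $J=j$ and $\zeta=1$, an event of probability at least $1/(3d)$. By Pinsker's inequality, the excess risk of a predictor $f$ is at least
$$\frac2{3d}\sum_j\big(\pi(f(\mathbf x_j))-\pi(s+\sigma_j\theta)\big)^2.$$
The two values $\pi(s\pm\theta)$ differ by at least $\theta/5$. Estimate $\sigma_j$ by the one nearer to $\pi(f(\mathbf x_j))$. Each error makes the corresponding square at least $\theta^2/100$, which proves the claim.

We apply it to three families. The vectors $\mathbf e_j$ are orthonormal, and orthogonal to $\mathbf c$ when they lie in the old block.

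**First term.** Take $s=\gamma=0$, $\mathbf x=(\Lambda_1\mathbf e_J,0)$ and $k=N$. Let $\theta^2=\frac19\min\{1,A/\sqrt N\}$ and $d=\lceil36N\theta^2\rceil$. Since $A\ge N^{-1/2}$, we have $d\theta^2\le36N\theta^4+\theta^2\le A^2$. So the score is realized in $\mathcal W$. The gain is zero.

**Second term.** Take $s=\gamma=0$ and $\mathbf x=(0,\Lambda_2\mathbf e_J)$. Let $\theta^2=\frac19\min\{1,\Gamma,B/\sqrt{n_2}\}$ and $d=\lceil36n_2\theta^2\rceil$. As before $d\theta^2\le B^2$, and the gain is at most $\Gamma$. Now multiply $(\mathbf x,y)$ by an independent uniform sign. This preserves the logistic model and the divergences, and at most halves the lower bound. It makes the labels in $S_p$ uniform, so $k=n_2$.

**Third term.** Take $s=\min\{s_*,1\}$ and $\mathbf x=(\Lambda_1\mathbf e_J,s\zeta/r)$, with
$$\theta^2=\frac s{16}\min\Big\{s,\frac A{\sqrt{n_2}}\Big\},\qquad\gamma=\frac{\sinh\theta}{\sinh s}\le\frac\theta s\le\frac14,\qquad d=\Big\lceil\frac{144n_2\theta^2}{s^2}\Big\rceil.$$
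This $\gamma$ satisfies $(1-\gamma)\tanh\frac{s+\theta}2=(1+\gamma)\tanh\frac{s-\theta}2$. Hence $\mathbb E[y\mid J]=0$ for every $\sigma$, and again $k=n_2$. The claim applies because $\gamma+\theta\le2\theta/s$.

We have $d\theta^2\le(\frac{144}{256}+\frac1{16})A^2\le A^2$, so the score is realized in $\mathcal W$ with $b=r$. The gain is at most $(5s/4)^2/8\le s\omega(s)\le\Gamma$.

In each family, $\theta^2$ is at least a universal constant times the corresponding term of (6), truncated at $1$. ∎

### G Proof of Theorem 5

Let $\psi_0(t)=\frac12(\phi(t)+\phi(-t))$ and $\psi_1(t)=\pi(s)\phi(t)+\pi(-s)\phi(-t)$. Their minimizers are $0$ and $s$, and
$$R(\mathbf a,b)=\frac1{2k}\sum_j\psi_0(a_j-sb)+\frac12\psi_1(sb).$$
So $R(\cdot,0)$ is minimized at $0$. The global minimizer of $R$ has $a_j=s$ and $b=1$, and lies in $\mathcal W$.

Both functions have second derivative $\phi''$, which lies in $[1/10,1/4]$ on $[-2,2]$. In particular $\mathcal E(0,0)\le s^2/16\le s\omega(s)$. Theorem 2 with $\mathbf b'=0$, $\tau=0$, $A=1$ and $B=s$ gives the upper bound.

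For the lower bound, note that each $\psi_i$ exceeds its minimum by at least $s^2/80$ at distance $s/2$ or more from its minimizer. Let $N_j^\pm$ count the current samples from the first component with $J=j$ and $\xi=\pm1$. Call $j$ *bad* if $N_j^+\le e^{-s/2}N_j^-$, and let $f$ be the fraction of bad indices. Fix $\alpha,\beta>0$ and let $(\hat{\mathbf a},\hat b)$ solve (1).

If $\hat b\le1/2$, the $\psi_1$ term gives excess risk at least $s^2/160$. Suppose $\hat b>1/2$. At $b=\hat b$ and $a_j=s\hat b+z$, the derivative of (1) in $a_j$ equals
$$\frac{\pi(-z)}{n_2}\big(N_j^-e^z-N_j^+\big)+2\beta(s\hat b+z).$$
For bad $j$ this is positive whenever $z>-s/2$. Hence $\hat a_j-s\hat b\le-s/2$ for every bad $j$. In both cases the excess risk is at least $fs^2/160$, and $f$ does not depend on $\alpha$ or $\beta$.

Finally, $N_j^+-e^{-s/2}N_j^-$ is a sum of $k^2$ independent bounded variables. Its mean is $(1+o(1))\sqrt k/8$ and its variance is $(1+o(1))k/2$. By the Lindeberg central limit theorem, $\mathbb Ef$ tends to the probability that a standard normal variable is at most $-\sqrt2/8$, which exceeds $0.42$. For large $k$, therefore,
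$$\mathbb E\inf_{\alpha,\beta>0}\mathcal E(\hat{\mathbf w}_{\alpha,\beta})\ge\frac{0.4\,s^2}{160}=\frac1{400\sqrt{n_2}}.\qquad∎$$
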